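\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Property}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{{\rm T}}
\newcommand{\F}{{\rm F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Matching the Genie-Aided Kalman Filter on\\ Multi-Clustering Systems with Arbitrary Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best possible filter for a multi-clustering system with Gaussian taps is a Kalman filter that is told where the clusters are. We show that a causal polynomial-time filter can do without this information at asymptotically no cost, whatever the input signal. For a Markov-Gaussian system of length $L$ and mean cluster length $B$, its cumulative Kullback--Leibler regret against the genie-aided Kalman filter over $n$ samples is $O((n+L)B^{-c})$, where $c>0$ is absolute. It suffices that $B$ exceed a fixed power of the logarithm of the problem size and the signal-to-noise ratio. Hence, over any horizon proportional to $L$, the two filters make asymptotically the same a priori error at almost every instant. No whiteness, stationarity, incoherence or independence assumption is used. Cluster borders are unknown, and clusters of a single tap are allowed. We also show that, at fixed sparsity, a noiseless system with $k$ active taps is identified exactly from $(1+\eps)k$ consecutive samples of any input with polynomially bounded power and conditional densities. The leading constant one is optimal.
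\end{abstract}

\section{Introduction}

Echo paths often consist of several active regions separated by long silent delays. Jiang and Gu \cite{JG} described such responses by a Markov-Gaussian (M-G) model and proposed block-sparse LMS (BS-LMS) to identify them. For white Gaussian input, and under the independence assumption and further approximations, they showed that BS-LMS converges faster than $l_0$-LMS. They also found that the gain is limited by a \emph{border effect}, because the groups of the filter are not aligned with the clusters of the system.

Behind that comparison lies a more basic question: how much must an adaptive filter lose because it does not know where the clusters are? The natural benchmark is the genie-aided Kalman filter, which knows the variance of every tap. A Bayesian mixture over all supports loses at most the entropy of the support, but it has exponentially many components. Guarantees for tractable methods usually require well-conditioned regressors, whereas an echo canceller has to accept whatever signal arrives. Causality adds another difficulty. To keep up with the genie, a filter must treat a tap as silent before that tap has been excited. At every border it is then wrong by a factor as large as the signal-to-noise ratio (SNR).

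We construct a polynomial-time filter, the cascaded envelope filter (CEF), that overcomes both difficulties. If the variance profile of the taps has $K$ jumps, its regret against the genie is at most
\[
(n+L)/Z+(K+1)Z^{C}
\]
for every input, where $Z$ is any integer above a logarithmic threshold. The guarantee is additive: no factor multiplies the loss of the genie. For M-G systems with long clusters, it implies that the two filters have asymptotically the same errors throughout the transient. It also gives exact identification from the smallest possible number of samples, to first order. To our knowledge, neither conclusion was known for a polynomial-time method with general input.

These results concern what is achievable in polynomial time. The exponent $C$ is large and CEF costs far more than LMS, so we report no simulations. Because of the term $L/Z$, the bound says little when the number of active taps is a very small power of $L$.

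Section~\ref{s:rel} surveys earlier work and Section~\ref{s:alg} defines CEF. Section~\ref{s:gen} bounds its regret for a general variance profile. Section~\ref{s:mg} collects two facts about the M-G model, and Section~\ref{s:perf} draws the consequences for that model. Section~\ref{s:con} concludes. The longer proofs are in the Appendix.

\section{Related Work}\label{s:rel}

\subsection{Sparsity-Aware Adaptive Filters}
Group penalties for LMS appear in \cite{CGH,JG}, and group-proportionate step-sizes in \cite{LG}. These filters are cheap, and they are evaluated against other filters of the LMS family. We take the system model and the partition into equal groups from \cite{JG}.

\subsection{Block-Sparse Signal Recovery}
For i.i.d.\ Gaussian measurement matrices and a known partition into long blocks, message passing approaches one sample per active coefficient \cite{DJM}. For random convolutions with white input, restricted isometry holds with logarithmic oversampling \cite{KMR}. Unknown partitions have been treated by sparse Bayesian learning \cite{ZR,Fang}, by hidden Markov priors \cite{Korki} and by latent-partition penalties \cite{Furu}. All of these are batch methods. CEF shares with sparse Bayesian learning the idea of estimating one variance per group.

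\subsection{Sparse Regression with Arbitrary Regressors}
Exponential weighting gives sparse regret bounds for arbitrary sequences \cite{Ger}, with no known polynomial-time implementation. For worst-case coefficients, hardness is known for sparse estimators \cite{ZWJ} and for online learners that read few features \cite{FKK}. The closest positive results are the following two. Kelner et al.\ \cite{KKMR} precondition the Lasso for a structured class of ill-conditioned designs. Chandrasekaran, Meka and Stavropoulos \cite{CMS} handle every design when the support is uniformly random, with a sample size of order $k^4$ up to logarithms. Both concern batch prediction error, and both lose powers of $k$ against the oracle.

\subsection{Borrowed Techniques}
Repeatedly halving a diagonal scaling while preserving a one-sided bound is an idea of \cite{KKMR}. Adding noise to keep adaptive decisions valid comes from adaptive data analysis \cite{Dwork}. Our rule for blocking taps resembles the individual accounting of \cite{KMS}. We also use coordinatewise betting \cite{CBMS,OP}, dual averaging \cite{Nes}, the Rademacher--Menshov argument, and the standard splitting of a Gaussian observation into noisier copies. The versions we need are proved below.

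\section{Cascaded Envelope Filter}\label{s:alg}

\subsection{Problem Statement}
The observations are
\[
d_t={\bf x}_t^\T s+v_t,\qquad {\bf x}_t=(x_t,\dots,x_{t-L+1})^\T,\qquad t=1,\dots,n,
\]
or $d=Xs+v$ in matrix form. The taps $s_j\sim\mathcal N(0,\sigma_j^2)$ and the noise samples $v_t\sim\mathcal N(0,1)$ are independent. The filter knows the noise variance, normalized here to one, and a bound $\gamma_0\ge\max_j\sigma_j^2$.

The genie knows all $\sigma_j$. It predicts $d_t$ by its true conditional law $P_t^*=\mathcal N(m_t^*,\nu_t^*)$ given $d_1,\dots,d_{t-1}$. A causal filter uses the past samples, the input up to time $t$ and its own randomness to define a law $\hat P_t$ from which it can draw. Its \emph{regret} is
\[
\mathcal R_n=\sum_{t=1}^n\E\,\KL(P_t^*\,\|\,\hat P_t).
\]
Running time counts real arithmetic operations, elementary functions, symmetric eigendecompositions and scalar random draws.

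\subsection{Algorithm Description}
CEF has one integer parameter $Z$. With a large absolute integer $b$, put
\begin{equation}\label{e:par}
\begin{gathered}
\eps=Z^{-4},\quad J=Z^8,\quad \theta=Z^{-16},\quad \rho=Z^b,\\
\tau=\rho^2,\quad P=\tau^6,\quad \delta=\rho^{-1/2},\quad \kappa=16\tau Z.
\end{gathered}
\end{equation}
The taps are divided into groups $G$ of $P$ consecutive taps. The last group is completed by taps with zero columns and variance $\sigma_L^2$. We write $Y_{\le r}$ for the first $r$ rows of a matrix, $S_{[r]}$ for a leading $r\times r$ block, and $\clip_\kappa$ for the projection onto $[-\kappa,\kappa]$.

\paragraph{Sample splitting.}
Let $\alpha\in\mathbb R^{Z^5}$ be the positive unit vector with $\alpha_1^2+\dots+\alpha_m^2=(1+\eps)^{m-Z^5}$. Replace $d_t$ by the entries of $\alpha d_t+(I-\alpha\alpha^\T)\xi$, where $\xi$ is a fresh standard Gaussian vector. These entries are observations with regressors $\alpha_m{\bf x}_t$ and independent unit noise. The Gram matrix $X^\T X$ is unchanged.

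Below we define a predictor for the split samples. To draw from $\hat P_t$, run a copy of this predictor for $Z^5$ steps on its own simulated samples, and take their inner product with $\alpha$. The point prediction $\hat d_t$ is the median of $2n+1$ independent draws.

In the rest of this section and in the lemmas, $X,d,v,t$ refer to the split data, which have $n'=nZ^5$ rows, and $L$ is the padded length.

\paragraph{Betting rule.}
Let the rows of a matrix $A$ with $LZ$ columns arrive one at a time, each followed by a feedback $\psi_r\in[-\kappa',\kappa']$. The betting rule with cutoff $\kappa'$ outputs
\begin{equation}\label{e:bet}
\hat o_r=\frac1{LZ}\sum_f A_{rf}\Big[\prod_{r'<r}\Big(1+\frac{\psi_{r'}A_{r'f}}{2\kappa'}\Big)-\prod_{r'<r}\Big(1-\frac{\psi_{r'}A_{r'f}}{2\kappa'}\Big)\Big].
\end{equation}

\paragraph{Stages.}
There are $J$ stages, processed in increasing order at each time $t$. Stage $i$ has an \emph{envelope} $\gamma_j^{(i)}(t)$, whose values are the \emph{levels} $\gamma_02^{-\ell}$, $\ell\ge0$. Set $\gamma^{(1)}_j\equiv\gamma_0$. Set $\gamma_j^{(i+1)}(t)=\gamma_j^{(i)}(t)/2$ if, before time $t$, tap $j$ passed a test in stage $i$ at level $\gamma_j^{(i)}(t)$. Otherwise set $\gamma_j^{(i+1)}(t)=\gamma_j^{(i)}(t)$. The envelopes are thus nonincreasing in both $t$ and $i$.

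We now describe one stage and omit its index. Steps 2--4 are performed for each row produced in Step 1. Steps 5--6 are performed only at sample rows. Every symbol $\xi$ denotes fresh standard Gaussian noise.

\begin{enumerate}
\item \emph{Whitening.} Let $\Gamma_t=\operatorname{diag}(\gamma_j(t))$ and $\Sigma_t=I+X_{\le t}\Gamma_tX_{\le t}^\T$. Pass from $\Sigma_{t-1}$ to $\Sigma_t$ by halving variances one at a time and then appending the new sample. Each operation adds a term $uu^\T$ to the inverse, padded with zeros. Append $u^\T$ as a row of a matrix $U$. The row $r$ created by the new sample is the \emph{sample row} of time $t$, with sign chosen so that $U_{rt}>0$. Put
\[
V=UX,\qquad z=Ud.
\]
With a row index as argument, $\gamma_j(r)$, $\Gamma(r)$ and $\Sigma(r)$ denote the values just after operation $r$. Let $g_G(r)=\min_{j\in G}\gamma_j(r)$.

\item \emph{Removal of large components.} Let $A$ have one column for each tap $j$ and each of the first $Z$ levels $\gamma$, with entries $\sqrt\gamma\,V_{rj}{\bf 1}\{\gamma_j(r)=\gamma\}$. Put $y^0=z+\tau\xi^0$. Run \eqref{e:bet} with cutoff $\kappa$ and feedback $\psi_r=\clip_\kappa(y_r^0-\hat o_r)$. Define
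\[
\tilde o=y^0-\psi,\qquad \tilde z=z-\tilde o,\qquad y^1=\tilde z+\tau\xi^1,\qquad y^2=\tilde z+\tau\xi^2 .
\]

\item \emph{Covariance tracking.} Let $T_{G,r}(S)=\tr(V_{\le r,G}^\T S_{[r]}V_{\le r,G})$. Let $\hat g_G(r)$ be the projection onto $[0,g_G(r)]$ of
\[
\frac{g_G(r)^2}{\delta P}\,T_{G,r-1}\big(y^1y^{1\T}-\tau^2I-\hat R\big).
\]
Extend the symmetric matrix $\hat R$, without revising its old entries, by
\[
\hat R_{rr'}=(UU^\T)_{rr'}+\sum_G\hat g_G(r)\langle V_{rG},V_{r'G}\rangle,\qquad r'\le r.
\]

\item \emph{Causal factorization.} Let $\Pi_r$ be the spectral projector of $\tilde R_{[r-1]}$ for eigenvalues at most $\theta/2$. Extend the symmetric matrix $\tilde R$ by the off-diagonal vector $(I-\Pi_r)(\hat R_{rr'})_{r'<r}$ and the diagonal entry $\hat R_{rr}+\theta+\beta_r$. Here $\beta_r\ge0$ is the least number that makes $\tilde R_{[r]}\succeq(\theta/4)I$. Let $Q$ be lower triangular, with positive diagonal and $Q\tilde RQ^\T=I$.

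\item \emph{Group tests.} For each group, with $g=g_G(r)$, put
\[
Y=\sqrt g\,Q_{[r]}^\T Q_{[r]}V_{\le r,G},\qquad M=\sqrt g\,V_{\le r,G}^\T Y.
\]
The group is \emph{accepted} at this row if
\[
\|M\|_\F^2\ge100\big(\|Y^\T y^2_{\le r}\|^2-\tau^2\|Y\|_\F^2+2P\big).
\]

\item \emph{Tap tests.} Go through the taps in order, with $a=\sqrt{\gamma_j(r)}\,V_{\le r,j}$. Tap $j$ is tested if all of the following hold:
\begin{itemize}
\item it is not blocked, and has not been tested at this level in this stage;
\item $\|a\|^2\ge\eps$;
\item $\gamma_j(r)>g_G(r)$, or its group $G$ is accepted at this row.
\end{itemize}
The test fails if $|a^\T\tilde z_{\le r}/\rho+\xi|+\lambda>2Z$, where $\lambda$ is a fresh standard logistic variable. Otherwise it passes. A failure gives every tap $j'$ the \emph{exposure} $\gamma_{j'}(r)(a^\T V_{\le r,j'})^2$. A tap is \emph{blocked} in stage $i$ once its total exposure so far from stages $1,\dots,i$ exceeds $Z^{-14}$. In particular, a tap that fails is blocked, since $\|a\|^4\ge Z^{-8}$.
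\end{enumerate}

\paragraph{Output.}
In stage $J$, run \eqref{e:bet} on the sample rows of $(\sqrt\theta/2)QA$, and call its output $\hat o'_r$. The cutoff is $Z$ and the feedback is $\clip_Z(e_r)$, where $e_r=(Qz)_r-\hat o_r'$. At the sample row of time $t$, the residual $e_r$ is an affine function of $d_t$ with slope $Q_{rr}U_{rt}$, and this function is known before $d_t$ arrives. CEF predicts that $e_r$ has density proportional to $e^{-H(e_r)}$, where $H$ is the Huber function with $H(0)=0$ and $H'=\clip_Z$.

\subsection{Relationship with BS-LMS and the Kalman Filter}
Step 1 is a Kalman filter whose prior variances shrink over time. This shrinkage takes the place of the group attraction of BS-LMS. Steps 3 and 4 learn the covariance that remains after whitening, and Step 5 uses it to certify that a prior variance is too large.

In a group that straddles a border, such a certificate may be wrong. Step 6 keeps the resulting error small in a weighted $l_1$ norm, and the betting rule absorbs an error of that kind. No stage influences its own envelope or that of an earlier stage. This is what allows an analysis without the independence assumption.

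\section{Performance of CEF for General Variance Profiles}\label{s:gen}

\subsection{Assumptions}
\begin{enumerate}
\item The input is deterministic. A random input independent of $(s,v)$ is covered by conditioning.
\item There are at most $K$ indices $j$ with $\sigma_j\ne\sigma_{j+1}$.
\item $Z\ge C_0\Lambda$, where $\Lambda=\log(2+n+L+\gamma_0\|X\|_\F^2)$ is computed before splitting and padding, and $C_0$ is a large absolute constant.
\end{enumerate}
This section does not use the shift structure of $X$.

A group is \emph{clean} if $\sigma_j$ is constant on it, with value $\sigma_G$. The other groups are \emph{border} groups, and for them we set $\sigma_G=0$. They contain at most $KP$ taps. In each stage write $z=c+o$, where $o=\sum_{j\text{ border}}s_jV_j$. Define
\[
\Sigma^c=I+\sum_G\sigma_G^2X_GX_G^\T,\qquad R=U\Sigma^cU^\T .
\]
Let $Q^*$ be lower triangular, with positive diagonal and $Q^*(R+\theta I)Q^{*\T}=I$. When $\Sigma^c$ is added to a smaller matrix, its leading block is meant. Put
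\[
N=n+L,\qquad \Omega=N\rho^{-1/4}+KP^5.
\]
We write $f\lesssim g$ if $f\le Z^{C'}g$ with an absolute $C'$ that does not depend on $b$. An event is \emph{negligible} if its probability is at most $e^{-c'Z}$ for an absolute $c'>0$.

\subsection{Behavior of the Stages}

\begin{lem}\label{l:frame}
In every stage, each tap takes at most $Z$ levels, $U$ has at most $NZ^5$ rows, $\beta_r\le16/\theta$, and $\|Q\|\le2/\sqrt\theta$. For every $r$,
\begin{gather}
U_{\le r}U_{\le r}^\T+V_{\le r}\Gamma(r)V_{\le r}^\T\preceq I,\label{e:frame}\\
(Q^*U)_{\le r}^\T(Q^*U)_{\le r}=(\Sigma^c+\theta\Sigma(r))^{-1}\quad\text{(padded with zeros)}.\label{e:ident}
\end{gather}
For $V'=V$ or $V'=(\sqrt\theta/2)QV$, and every vector $y$,
\begin{equation}\label{e:max}
\sum_j\max_r\gamma_j(r)\langle V'_{\le r,j},y_{\le r}\rangle^2\le Z^2\|y\|^2 .
\end{equation}
\end{lem}

The \emph{record} of a stage consists of $y^0,y^1,y^2$ and of the numbers $a^\T\tilde z_{\le r}/\rho+\xi$ and $\lambda$ in its tap tests. Let $\mathcal F$ be generated by all records and the border taps. A stage is \emph{safe} if $\gamma_j(t)\ge\sigma_j^2$ for all $t$ and all taps in clean groups. By \eqref{e:frame}, a safe stage has $R\preceq I$.

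\begin{lem}[Clean groups]\label{l:safe}
Outside a negligible event, all stages are safe. Each stage has a random vector $c'$ whose law given $\mathcal F$ is $\mathcal N(0,R)$, and $\E\|c-c'\|^2\lesssim N/\rho^2$.
\end{lem}

\begin{lem}[Border groups]\label{l:border}
For every border tap and every stage, $\E\big[\sigma_j/\sqrt{\gamma_j(n')}\big]\lesssim\rho$, where $\gamma_j(n')$ is the envelope at the final time.
\end{lem}

\begin{lem}[Removal]\label{l:rem}
In every stage, $\E\|\tilde z-c'\|^2\lesssim N/\rho^2+KP^2$.
\end{lem}

\begin{lem}[Tracking]\label{l:cov}
In every stage,
\[
\E\|Q-Q^*\|_\F^2+\E\sum_r\log^2(Q_{rr}/Q^*_{rr})\lesssim N\rho^{-1/2}+KP^4 .
\]
\end{lem}

These lemmas show that CEF nearly reproduces the predictor based on $\Sigma^c+\theta\Sigma_t$. It remains to compare that predictor with the genie. For $0\le\vartheta\le\theta$, define
\begin{equation}\label{e:Phi}
\Phi_i(\vartheta)=\sum_{t=1}^{n'}\log\min_{u\in\mathbb R^t:\,u_t=1}u^\T\big(\Sigma^c+\vartheta\Sigma_t^{(i)}\big)u .
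\end{equation}
Each minimum is a one-step prediction variance, so $\Phi_i(0)=\log\det\Sigma^c$.

\begin{lem}[The last envelope]\label{l:prog}
There is an absolute $C'$, independent of $b$, such that
\[
\E[\Phi_J(\theta)-\Phi_J(0)]\le C'N/Z^2+Z^{C'}\Omega .
\]
\end{lem}

The six lemmas are proved in Appendices~\ref{a:frame}--\ref{a:prog}.

\subsection{Regret and Transient Behavior}

\begin{thm}\label{t:main}
There is an absolute constant $C$ such that, under Assumptions 1--3, CEF runs in time polynomial in $n,L,Z$ and satisfies
\begin{equation}\label{e:main}
\mathcal R_n\le\frac{n+L}{Z}+(K+1)Z^{C}.
\end{equation}
Its point predictions satisfy
\begin{equation}\label{e:curve}
\E\sum_{t=1}^n\min\Big\{1,\frac{(\hat d_t-m_t^*)^2}{\nu_t^*}\Big\}\le9\mathcal R_n+3 .
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

\begin{rmk}
The number $\nu_t^*$ is the mean square a priori error of the genie at time $t$. Thus \eqref{e:curve} measures the difference between the two filters on the scale of the genie's learning curve, however far that curve has fallen. The input and the SNR enter only through the logarithmic threshold on $Z$.
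\end{rmk}

\section{The Markov-Gaussian Model}\label{s:mg}

In the model of \cite{JG}, the support is a two-state Markov chain started from the zero state. A zero tap is followed by a zero tap with probability $p_1$, and an active tap by an active tap with probability $p_2$. Active taps are independent $\mathcal N(0,\sigma_s^2)$ variables. We assume $1>p_1\ge p_2\ge1/2$. The mean cluster length and the sparsity are
\[
B=\frac1{1-p_2},\qquad \bar S=\frac{1-p_1}{2-p_1-p_2}.
\]
The genie knows the support, and the regret is now also averaged over it.

\begin{prp}\label{p:mg}
The number $K$ of jumps and the number $k$ of active taps satisfy $\E K\le2L/B$, $|\E k-\bar SL|\le B$ and $\operatorname{Var}k\le2LB$.
\end{prp}
\begin{proof}
A cluster starts at a given tap with probability at most $1-p_1\le1/B$, and it causes at most two jumps. Let $q=p_1+p_2-1\in[0,1-1/B]$. Tap $j$ is active with probability $\bar S(1-q^j)$, and the activity indicators of taps $i,j$ have covariance at most $q^{|i-j|}$. Sum the geometric series.
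\end{proof}

\begin{prp}\label{p:low}
For the impulse input, with $n=L$ and $X=I$, every causal filter has
\[
\liminf_{\sigma_s\to\infty}\mathcal R_L\ge L\min\{h(p_1),h(p_2)\},
\]
where $h$ is the binary entropy in nats.
\end{prp}
\begin{proof}
By the chain rule and data processing, the regret is at least the mutual information between the support and $d$. As $\sigma_s\to\infty$, thresholding $d$ finds the support with probability tending to one. The mutual information therefore tends to the entropy of the chain.
\end{proof}

At fixed sparsity, a regret of $o(L)$ for all inputs and SNRs thus requires $B\to\infty$.

\section{Performance of CEF for Block-Sparse Systems}\label{s:perf}

\subsection{Agreement with the Genie-Aided Filter}
Polylogarithmic cluster length is already sufficient.

\begin{cor}\label{c:mg}
Let $c=1/(C+1)$ and $(2C_0\Lambda)^{C+1}\le B\le L$. For every input, CEF with $Z=\lfloor B^c\rfloor$ has
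\[
\mathcal R_n\le8(n+L)B^{-c}
\]
on the M-G model. In particular, let $L\to\infty$ with $n$ proportional to $L$, and let $t$ be uniform on $\{1,\dots,n\}$. Then $(\hat d_t-m_t^*)/\sqrt{\nu_t^*}\to0$ in probability.
\end{cor}
\begin{proof}
Apply Theorem~\ref{t:main} given the support. By Property~\ref{p:mg}, $\E(K+1)Z^C\le3LZ^C/B\le3L/Z$. Also $Z\ge B^c/2$. The last claim follows from \eqref{e:curve}.
\end{proof}

For comparison, take the Kalman filter with prior covariance $\sigma_s^2I$, which is regularized RLS. On the impulse input its regret is at least $\frac12(L-k)(\log(1+\sigma_s^2)-1)$, given the support.

\subsection{Identification from the Minimal Number of Samples}

\begin{thm}\label{t:id}
Fix $\bar S\in(0,1/2]$, $\eps_0\in(0,1)$ and $c_1\ge1$. Let $L\to\infty$ with $(\log L)^{2C+1}\le B=o(L)$. Let the input be any process, independent of the M-G system, such that $\E x_t^2\le L^{c_1}$ and each $x_t$ has a conditional density at most $L^{c_1}$ given the earlier samples. Suppose that $\sigma_s$ is known and that there is no noise.

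Then $s$ is recovered exactly in polynomial time from $n=\lceil(1+\eps_0)\bar SL\rceil$ consecutive output samples, with probability tending to one. If $n\le(1-\eps_0)\bar SL$, the success probability of every method tends to zero.
\end{thm}
\begin{proof}See Appendix~\ref{a:id}.\end{proof}

The hypothesis holds, for example, for any bounded deterministic signal plus independent Gaussian dither of standard deviation $L^{-10}$. The columns of $X$ can then be almost parallel.

\section{Conclusion}\label{s:con}
For multi-clustering systems with long clusters, knowing the cluster locations gives asymptotically no advantage, even over a causal polynomial-time filter and even for the worst input. The border effect costs $Z^{O(1)}$ nats per border. Two questions remain open. One is whether polynomial time allows regret $K\Lambda^{O(1)}$, with no term in $n+L$. The other is whether a comparable guarantee is possible at the cost per sample of LMS.

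\appendix
\section{Appendix}

\subsection{Conventions and Two Standard Tools}
The constant $b$ is chosen first and $C_0$ last. Hence a union of $e^{O(\Lambda)}Z^{O(1)}$ negligible events is negligible. Likewise, a variable with second moment $e^{O(\Lambda)}Z^{O(1)}$ contributes at most $1$ to an expectation on a negligible event. We discard such contributions without comment. The required moment bounds follow from $\|U\|\le1$, $|\tilde o_r|\le|y_r^0|+\kappa$, Lemma~\ref{l:frame}, and the bound $\gamma_0/\gamma_j\le2e^\Lambda/\eps$ in its proof.

\paragraph{Gaussian quadratic forms.}
For $w_i\ge0$, the variable $\sum_iw_i(\xi_i^2-1)$ is below $-2\|w\|_2\sqrt x$ with probability at most $e^{-x}$. It exceeds $2\|w\|_2\sqrt x+2\|w\|_\infty x$ with probability at most $e^{-x}$ \cite{LM}. Consequently, if a matrix $Y$ with $P$ columns and a vector $y$ are jointly independent of $\xi$, then outside a negligible event
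\begin{equation}\label{e:quad}
\big|\|Y^\T(y+\tau\xi)\|^2-\tau^2\|Y\|_\F^2-\|Y^\T y\|^2\big|\le Z\tau^2\|Y\|^2\sqrt P+Z\tau\|Y\|\,\|Y^\T y\| .
\end{equation}

\paragraph{Betting.}
If the columns of $A$ have norm at most one, then \eqref{e:bet} satisfies, for every vector $\omega$ and all feedback,
\begin{equation}\label{e:reg}
\sum_r\psi_r(A\omega-\hat o)_r\le2\kappa'\big(2+\|\omega\|_1\log(1+LZ\|\omega\|_1)\big).
\end{equation}
To see this, fix a column $f$. Put $q_r=\psi_rA_{rf}/(2\kappa')$ and $S=\sum_rq_r$. By telescoping, this column contributes $2\kappa'$ times
\[
\omega_fS-\frac{\prod_r(1+q_r)+\prod_r(1-q_r)-2}{LZ}.
\]
Since $\sum_rq_r^2\le1/4$, one of the products is at least $e^{|S|-1/4}$. Maximizing over $|S|$ bounds the expression by $2/(LZ)+|\omega_f|\log(1+LZ|\omega_f|)$. Summing over $f$ gives \eqref{e:reg}.

\subsection{Proof of Lemma \ref{l:frame}}\label{a:frame}
By construction, $U_{\le r}^\T U_{\le r}=\Sigma(r)^{-1}$. Apart from zero columns, therefore, $U_{\le r}=O\Sigma(r)^{-1/2}$ with $O^\T O=I$. The left side of \eqref{e:frame} equals $OO^\T$. Substituting the same expression into $U_{\le r}^\T(R_{[r]}+\theta I)^{-1}U_{\le r}$ gives \eqref{e:ident}.

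A tap tested at level $\gamma$ has $\eps\le\gamma\|V_j\|^2\le\gamma\|X_j\|^2$. So every envelope value satisfies $\gamma_0/\gamma_j\le2e^\Lambda/\eps$, which bounds the numbers of levels and rows. By \eqref{e:frame}, the columns of $A$ have norm at most one, and so
\begin{equation}\label{e:lev}
\sum_r\gamma_j(r)V_{rj}^2\le Z .
\end{equation}
Also by \eqref{e:frame}, $\|(\hat R_{rr'})_{r'<r}\|\le2$. The vector appended in Step 4 lies in the spectral subspace where $\tilde R_{[r-1]}\succ(\theta/2)I$. The Schur complement then shows that $\beta_r$ exists and is at most $16/\theta$. Since $\tilde R\succeq(\theta/4)I$, we have $\|Q\|\le2/\sqrt\theta$.

Both choices of $V'$ satisfy $\|V'_{\le r}\Gamma(r)^{1/2}\|\le1$. Each prefix is a disjoint union of at most $Z$ dyadic intervals $\mathcal I$, and $\gamma_j$ is nonincreasing. The left side of \eqref{e:max} is therefore at most
\[
Z\sum_{\mathcal I}\sum_j\gamma_j(\max\mathcal I)\langle V'_{\mathcal I,j},y_{\mathcal I}\rangle^2\le Z\sum_{\mathcal I}\|y_{\mathcal I}\|^2\le Z^2\|y\|^2 .
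\]
\qed

\subsection{Proof of Lemma \ref{l:safe}}
Let $\zeta$ be the standard Gaussian vector formed by $v$ and the normalized active taps of the clean groups. Then $c=F\zeta$, where $F$ is determined by $U$ and $FF^\T=R$.

Condition on the border taps and reveal the records stage by stage. Within a stage, reveal $y^0$, then $y^1$, then $y^2$, then the tap tests in order. Apart from the independent logistic variables, each revealed number is an affine function of $\zeta$ plus fresh Gaussian noise. Its coefficients are determined by what was revealed earlier. Hence $\zeta$ remains conditionally Gaussian throughout.

Each tap is tested at most $Z$ times in a stage, so \eqref{e:max} gives $\sum_{\rm tests}aa^\T\preceq Z^3I$. A safe stage thus adds at most $(3/\tau^2+Z^3/\rho^2)I$ to the conditional precision matrix of $\zeta$. As long as the stages involved are safe, the conditional covariance $S$ satisfies
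\begin{equation}\label{e:post}
I\succeq S\succeq(1-2JZ^3/\rho^2)I\succeq I/2 .
\end{equation}

In a group test, $Y$ and $\tilde z$ are independent of the noise $\xi^2$ of that stage, and $\|Y\|,\|M\|\le4/\theta$. The right side of \eqref{e:quad} is then at most $P+\frac12\|Y^\T\tilde z_{\le r}\|^2$. Outside a negligible event, all group tests therefore satisfy
\begin{align}
\text{accepted}&\ \Longrightarrow\ \|M\|_\F^2\ge50\|Y^\T\tilde z_{\le r}\|^2+100P,\label{e:acc}\\
\text{not accepted}&\ \Longrightarrow\ \|M\|_\F^2\le150\|Y^\T\tilde z_{\le r}\|^2+300P.\label{e:rej}
\end{align}

Stage 1 is safe. Suppose that stages $1,\dots,i$ are safe, an event determined by the records before stage $i$. Stage $i+1$ can be unsafe only if stage $i$ accepts a clean group with $\sigma_G^2>g/2$. Condition on everything up to and including $y^1$ of stage $i$. This fixes $Y$, $M$ and $\tilde o$. By \eqref{e:post}, the vector $Y^\T\tilde z_{\le r}$ is Gaussian with covariance at least
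\[
\tfrac12Y^\T R_{[r]}Y\succeq\frac{\sigma_G^2}{2g}M^2\succeq\tfrac14M^2 .
\]
By Anderson's inequality, shifting a centered Gaussian vector cannot increase the probability of a centered ball. If $\|M\|_\F^2\ge100P$, the inequality in \eqref{e:acc} therefore has probability at most
\[
\Pr\big\{\|M\xi\|^2\le\tfrac12\|M\|_\F^2\big\}\le\exp\Big(-\frac{\|M\|_\F^2}{16\|M\|^2}\Big)\le e^{-P\theta^2/3}.
\]
Otherwise it cannot hold. A union bound proves safety.

Finally, let $\mathcal N(m,S)$ be the law of $\zeta$ given $\mathcal F$. Put $\zeta'=S^{-1/2}(\zeta-m)$ and $c'=F\zeta'$. Since $\E\|m\|^2=\E\tr(I-S)$,
\[
\E\|\zeta-\zeta'\|^2=\E\|m\|^2+\E\tr(I-S^{1/2})^2\le2\,\E\tr(I-S)\lesssim N/\rho^2 .
\]
In a safe stage $\|F\|\le1$, which gives the claim. \qed

\subsection{Proof of Lemma \ref{l:border}}
Outside a negligible event, every tap test has $|\xi|\le Z/2$ and $|\lambda|\le Z$. Then
\begin{equation}\label{e:tap}
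\text{pass}\Longrightarrow|a^\T\tilde z_{\le r}|\le4\rho Z,\qquad
\text{fail}\Longrightarrow|a^\T\tilde z_{\le r}|\ge\rho Z/2 .
\end{equation}
Fix a border tap $j$ with $\sigma_j>0$, a stage $i$ and an attainable level $\gamma$. With $w=6\rho Z/\eps$, we show that
\begin{equation}\label{e:pass}
\Pr\{j\text{ passes in stage $i$ at level }\gamma\}\le3w\sqrt\gamma/\sigma_j+e^{-c'Z}.
\end{equation}
A final envelope value is either $\gamma_0$ or half a level at which $j$ passed. Multiplying \eqref{e:pass} by $\sigma_j\sqrt{2/\gamma}$ and summing over at most $JZ$ pairs $(i,\gamma)$ proves the lemma.

The idea is that a pass confines $s_j$ to a short interval, whose position is almost independent of $s_j$.

\paragraph{A reference value.}
Condition on $v$, on all other taps, and on the Gaussian variables $\xi$ of the tap tests. Write $h=s_j$. The \emph{transcript} lists the entries of $y^0,y^1,y^2$ and the pass/fail outcomes of stages $1,\dots,i$, in the order in which the filter produces them. It stops at the pass in \eqref{e:pass}, if that pass occurs. The transcript determines $\tilde o$ and all matrices used in these stages.

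In a test of tap $j$ at level $\gamma'$, the statistic $a^\T\tilde z_{\le r}$ is affine in $h$, with slope $\|a\|^2/\sqrt{\gamma'}\ge\eps/\sqrt{\gamma'}$. Call its root the \emph{center} of the test. The center is determined by the preceding transcript.

Call $h$ and a transcript \emph{regular} if $|h|\le Z\sqrt{\gamma_0}$ and, at every pass of $j$, the value $h$ lies within $4\rho Z\sqrt{\gamma'}/\eps$ of the center. By \eqref{e:tap}, irregularity is negligible.

Let $h^\circ=0$ before the first pass of $j$. Afterwards let $h^\circ$ be the center of its first pass at the lowest level so far. Each envelope of $j$ is at least half that level. Regularity thus implies
\begin{equation}\label{e:win}
|h-h^\circ|\le w\sqrt{\gamma_j}
\end{equation}
for the current envelope $\gamma_j$ of each of the stages $1,\dots,i$.

\paragraph{Two modified laws.}
Call a test \emph{critical} if its failure would block $j$ in stage $i$. Let $\mathbb P_h$ be the law of the transcript when all critical tests are made to pass. A transcript ending with the pass in \eqref{e:pass} contains no failed critical test. Its true density is therefore at most its density under $\mathbb P_h$.

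Define $\mathbb P^\circ$ like $\mathbb P_h$, but generate each step with the current $h^\circ$ in place of $h$. This law does not depend on $h$.

Attach a number $\mu$ to each step. For an entry of $y^0$, $y^1$ or $y^2$, let $\mu=(h-h^\circ)V_{rj}/\tau$. For a passed test, let $\mu=0$. For a failed test, let $\mu$ be the log-odds of failure under $\mathbb P_h$ minus that under $\mathbb P^\circ$. In the last case, \eqref{e:win} shows that $\mu^2$ is at most $(w/\rho)^2$ times the exposure given to $j$. By \eqref{e:lev} and the blocking threshold, up to the first irregularity we always have
\[
\sum\mu^2\le3JZw^2/\tau^2+Z^{-14}w^2/\rho^2\le Z^{-3}.
\]

Let $\ell$ be the one-step likelihood ratio of $\mathbb P_h$ to $\mathbb P^\circ$, and let $\E_h$ denote expectation under $\mathbb P_h$ given the past. We claim that
\[
\E_h\big[\ell^Ze^{-3Z^2\mu^2}\big]\le1 .
\]
For a Gaussian step, $\E_h\ell^Z=e^{Z(Z+1)\mu^2/2}$, and the claim follows. For a test, $\ell=e^\mu\,\E_he^{-\mu}$. Use $e^{-\mu}\le1-\mu+\mu^2$, and $e^{x-3x^2}\le1+x-x^2$ for $|x|\le1/4$. The expectation is then at most
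\[
\exp\big(Z\,\E_h[\mu^2-\mu]+\E_h[Z\mu-Z^2\mu^2]\big)\le1 .
\]

Stop the product of these factors at the first irregularity and apply Markov's inequality. The regular transcripts with $d\mathbb P_h/d\mathbb P^\circ>e$ have $\mathbb P_h$-probability at most $e^{1-Z}$. The remaining ones have density at most $e$ times their density under $\mathbb P^\circ$.

For a fixed transcript ending with the required pass, regularity confines $h$ to an interval of length at most $2w\sqrt\gamma$. This interval has Gaussian measure at most $w\sqrt\gamma/\sigma_j$. Integrating first over $h$ and then over $\mathbb P^\circ$ gives \eqref{e:pass}. \qed

\subsection{Proof of Lemma \ref{l:rem}}
We have $o=A\omega$, where $\omega_{(j,\gamma)}=s_j/\sqrt\gamma$ for border taps $j$ and levels $\gamma\ge\gamma_j(n')$, and all other entries vanish. Thus
\[
\|\omega\|_1\le4\sum_{j\text{ border}}|s_j|/\sqrt{\gamma_j(n')} .
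\]
Outside a negligible event, $|s_j|\le Z\sigma_j$ for all $j$, and then $\log(1+LZ\|\omega\|_1)\le Z$. Lemma~\ref{l:border} gives
\begin{equation}\label{e:l1}
\E\big[\|\omega\|_1\big(1+\log(1+LZ\|\omega\|_1)\big)\big]\lesssim KP\rho .
\end{equation}

Put $\Delta=o-\hat o$, $f=c-c'$, $q=c'+\tau\xi^0$, and $\chi_r=\Delta_r{\bf 1}\{|\Delta_r|\le\kappa/2\}$. Then $\psi_r=\clip_\kappa(\Delta_r+f_r+q_r)$. Outside a negligible event, $|q_r|\le\kappa/8$ for all $r$. In that case
\begin{equation}\label{e:sep}
\psi_r\Delta_r\ge\tfrac1{16}\min\{\Delta_r^2,\kappa^2\}+q_r\chi_r-9f_r^2 .
\end{equation}
There are three cases to check.
\begin{itemize}
\item If $|\Delta_r|\le\kappa/2$, then $|\psi_r-\Delta_r-q_r|\le|f_r|$. So $\psi_r\Delta_r\ge\Delta_r^2/2+q_r\Delta_r-f_r^2/2$.
\item If $|\Delta_r|>\kappa/2$ and $|f_r|\le|\Delta_r|/2$, then $\psi_r$ has the sign of $\Delta_r$ and $|\psi_r|\ge\kappa/8$.
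\item Otherwise $|f_r|>|\Delta_r|/2>\kappa/4$. So $\psi_r\Delta_r\ge-8f_r^2\ge\kappa^2/16-9f_r^2$.
\end{itemize}
The variable $\chi_r$ is $\mathcal F$-measurable and independent of $\xi^0_r$. Hence $\E q_r\chi_r=0$. Sum \eqref{e:sep} and use \eqref{e:reg}, \eqref{e:l1} and Lemma~\ref{l:safe}. Since $N\ge P$, this gives
\[
\E\sum_r\min\{\Delta_r^2,\kappa^2\}\lesssim N/\rho^2+KP^2 .
\]
Finally, $\tilde z-c'=\psi-q$. Its $r$th entry is at most $|\Delta_r|+|f_r|$ in magnitude in the first case, and at most $2\kappa$ in the other two. \qed

\subsection{Proof of Lemma \ref{l:cov}}
We may assume that the stage is safe. Put $E=R-\hat R$.

\paragraph{Accuracy of the statistics.}
Define
\[
e_G=\max_rg_G(r)\big|T_{G,r}(y^1y^{1\T}-\tau^2I-R)\big|,\qquad
\|y\|_G=\max_r\sqrt{g_G(r)}\,\|V_{\le r,G}^\T y_{\le r}\| .
\]
By \eqref{e:max}, $\sum_G\|y\|_G^2\le Z^2\|y\|^2$. The noise $\xi^1$ is independent of the envelope, of $V$ and of $\tilde z$, so \eqref{e:quad} applies to it. The same tail bound applies to $c'$ given $\mathcal F$. Outside a negligible event,
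\[
e_G\le2Z\tau^2\sqrt P+Z\tau\|\tilde z\|_G+\|\tilde z-c'\|_G\big(\|\tilde z\|_G+\|c'\|_G\big).
\]
Sum over the $L/P$ groups. Cauchy--Schwarz, Lemma~\ref{l:rem} and $\E\|c'\|^2\lesssim N$ give
\begin{equation}\label{e:eG}
\E\sum_Ge_G\lesssim N/\rho+KP^3 .
\end{equation}

\paragraph{Tracking.}
Let $D_{G,r}=T_{G,r}(E)$ and $\dot D_{G,r}=D_{G,r}-D_{G,r-1}$. For $r'\le r$ we have $E_{rr'}=\sum_G(\sigma_G^2-\hat g_G(r))\langle V_{rG},V_{r'G}\rangle$. Hence
\begin{equation}\label{e:Eid}
\|E\|_\F^2=\sum_{G,r}(\sigma_G^2-\hat g_G(r))\dot D_{G,r}.
\end{equation}
Let $\bar E_r=(2E_{r1},\dots,2E_{r,r-1},E_{rr})^\T$. Then $g_G(r)|\dot D_{G,r}|\le a_{G,r}a'_{G,r}$, where
\[
a_{G,r}=\sqrt{g_G(r)}\,\|V_{rG}\|,\qquad a'_{G,r}=\sqrt{g_G(r)}\,\|V_{\le r,G}^\T\bar E_r\| .
\]
By \eqref{e:frame} and \eqref{e:lev},
\[
a_{G,r}\le1,\qquad\sum_ra_{G,r}^2\le PZ,\qquad\sum_{G,r}a_{G,r}'^2\le4\|E\|_\F^2 .
\]
For a fixed group, define
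\[
\Psi_r(D)=\max_{0\le\gamma\le g_G(r)}\Big[\gamma D-\frac{\delta P\gamma^2}{2g_G(r)^2}\Big].
\]
These functions vanish at $0$ and are nonincreasing in $r$. The derivative $\Psi_r'$ is the maximizer, which is $g_G(r)^2/(\delta P)$-Lipschitz. Safety gives $\Psi_r(D)\ge\sigma_G^2D-\delta P/2$. Telescoping $\Psi_r(D_{G,r})$ therefore yields
\[
\sum_r\big(\sigma_G^2-\Psi_r'(D_{G,r-1})\big)\dot D_{G,r}\le\frac{\delta P}2+\sum_r\frac{(g_G(r)\dot D_{G,r})^2}{2\delta P}.
\]
Step 3 evaluates $\Psi_r'$ at a point within $e_G/g_G(r)$ of $D_{G,r-1}$. So
\[
|\hat g_G(r)-\Psi_r'(D_{G,r-1})|\le g_G(r)\min\Big\{1,\frac{e_G}{\delta P}\Big\}\le g_G(r)\sqrt{\frac{e_G}{\delta P}} .
\]
Inserting these bounds in \eqref{e:Eid} and using Cauchy--Schwarz,
\[
\|E\|_\F^2\le\frac{\delta L}2+\frac{2\|E\|_\F^2}{\delta P}+2\|E\|_\F\Big(\frac Z\delta\sum_Ge_G\Big)^{1/2}.
\]
Hence $\|E\|_\F^2\le\delta L+8Z\delta^{-1}\sum_Ge_G$. By \eqref{e:eG}, $\E\|E\|_\F^2\lesssim N\rho^{-1/2}+KP^4$.

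\paragraph{Factorization.}
An eigenvector in the range of $\Pi_r$, padded with zeros, remains an eigenvector with the same eigenvalue at all later rows. These ranges are thus nested. Whenever $\beta_r>0$, a new eigenvalue $\theta/4$ appears, so the dimension increases.

Let $u_1,\dots,u_m$ be the orthonormal eigenvectors that enter in turn, including those that enter at the last row. A vector $u$ entering at row $r$ is orthogonal to the range of $\Pi_{r'}$ for all $r'\le r$. The projections in Step 4 therefore do not affect its quadratic form, and
\[
\theta/2\ge u^\T\tilde Ru\ge u^\T\hat Ru+\theta\ge\theta-u^\T Eu .
\]
It follows that $m\le4\|E\|_\F^2/\theta^2$. The parts removed by the projections have total squared norm at most
\[
2\|E\|_\F^2+2\sum_{l\le m}\|Ru_l\|^2\le2\|E\|_\F^2+2m .
\]
Moreover, $\sum_r\beta_r^2\le256m/\theta^2$. Thus $\|\tilde R-R-\theta I\|_\F\lesssim\|E\|_\F$.

Now let $S$ move along the segment from $R+\theta I$ to $\tilde R$. Its triangular whitening factor $Q_S$ has norm at most $2/\sqrt\theta$. Differentiating $Q_SSQ_S^\T=I$ shows that the lower triangular matrix $W=\dot Q_SQ_S^{-1}$ satisfies $W+W^\T=-Q_S\dot SQ_S^\T$. So $\|W\|_\F\le4\|\dot S\|_\F/\theta$. The diagonal entries of $W$ are the derivatives of $\log(Q_S)_{rr}$, and $\dot Q_S=WQ_S$. Integration proves the lemma. \qed

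\subsection{Proof of Lemma \ref{l:prog}}\label{a:prog}
After sample splitting, every prior covariance $\Gamma\preceq\gamma_0I$ has one-step prediction variances at most $1+\eps$. For the first copy of a sample, this holds because $\alpha_1^2e^\Lambda\le\eps$. For copy $m>1$, the earlier copies estimate the noiseless output with error variance $1/\sum_{m'<m}\alpha_{m'}^2$, and $\alpha_m^2=\eps\sum_{m'<m}\alpha_{m'}^2$.

The matrix $(\Sigma^c+\vartheta\Sigma_t)/(1+\vartheta)$ comes from such a prior. Each minimum in \eqref{e:Phi} thus lies in $[1,(1+\vartheta)(1+\eps)]$, and $0\le\Phi_i\le n'$.

Fix a stage $i\le J$ and $\vartheta\in(0,\theta]$. Let $u^{(t)}$ be the minimizer in \eqref{e:Phi}, rescaled so that its quadratic form equals one. Put
\[
\eta_{tj}=\vartheta\gamma_j(t)\langle u^{(t)},X_{\le t,j}\rangle^2 .
\]
The noise contributes $(1+\vartheta)\|u^{(t)}\|^2\ge1/(1+\eps)$ to the quadratic form. So $\eta_{tj}\le\eps$, and also $\|u^{(t)}\|\le1$. Differentiating the minima gives
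\begin{equation}\label{e:der}
\vartheta\,\Phi_i'(\vartheta)\le\vartheta n'+\sum_{t,j}\eta_{tj}.
\end{equation}
We divide the pairs $(t,j)$ according to whether $\gamma_j^{(i+1)}(t)=\gamma_j^{(i)}(t)/2$.

\paragraph{Halved pairs.}
Using the minimizers of stage $i$ as trial vectors for envelope $i+1$ gives
\begin{equation}\label{e:half}
\sum_{\text{halved}}\eta_{tj}\le2\big(\Phi_i(\vartheta)-\Phi_{i+1}(\vartheta)\big).
\end{equation}

\paragraph{Other pairs.}
Fix a tap $j$ and a level $\gamma$. The times at which $j$ has level $\gamma$ and is not halved form an interval. Its last time contributes at most $\eps$. If the interval has more than one point, let $t'$ be its last but one, with sample row $r$.

Because the envelope is nonincreasing, block inversion gives
\[
\sum_{t\le t'}u^{(t)}u^{(t)\T}\preceq(\Sigma^c+\vartheta\Sigma_{t'})^{-1}.
\]
The matrix $\vartheta(\Sigma^c+\vartheta\Sigma_{t'})^{-1}$ increases with $\vartheta$ and is at most $\Sigma_{t'}^{-1}$. By \eqref{e:ident}, the remaining times therefore contribute at most
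\begin{equation}\label{e:exc}
\theta\gamma\|(Q^*V)_{\le r,j}\|^2\le\gamma\|V_{\le r,j}\|^2\le1 .
\end{equation}
This bound does not depend on $\vartheta$. Tap $j$ has not passed at level $\gamma$ by the end of time $t'$, so one of three cases holds.

(a) $\gamma\|V_{\le r,j}\|^2<\eps$. These cases and the last times together contribute at most $2\eps LZ$.

(b) The tap is eventually blocked. By \eqref{e:frame}, a failure distributes a total exposure of at most one. By \eqref{e:tap} and \eqref{e:max}, a stage has at most $4Z\|\tilde z\|^2/\rho^2$ failures. By Lemma~\ref{l:rem}, the expected contribution of these cases is $\lesssim\Omega$.

(c) $\gamma=g_G(r)$, and the group $G$ of $j$ is not accepted at row $r$. For each pair $(G,\gamma)$, take the last sample row with these two properties, and let $M$ be the matrix of its group test. There are at most $LZ/P$ such pairs. By \eqref{e:exc}, these cases contribute at most
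\begin{equation}\label{e:casec}
2\theta\sum_{(G,\gamma)}\tr M+4\theta\|Q-Q^*\|_\F^2 .
\end{equation}
For the second term, we applied \eqref{e:frame} to each row $r$ of $Q-Q^*$. The levels of $G$ whose chosen row is at least $r$ sum to at most $2g_G(r)$.

By \eqref{e:rej} and \eqref{e:max},
\[
\Big(\sum\tr M\Big)^2\le LZ\sum\|M\|_\F^2\le LZ\big(600Z^3\theta^{-1}\|Q\tilde z\|^2+300LZ\big).
\]
We have $\E\|Q^*c'\|^2\le NZ^5$. Lemmas~\ref{l:safe}, \ref{l:rem} and \ref{l:cov} give $\E\|Q\tilde z-Q^*c'\|^2\lesssim\Omega$. Since $\sqrt\theta=Z^{-8}$, the expectation of \eqref{e:casec} is $O(N/Z^3)+Z^{O(1)}\Omega$.

In total, the pairs that are not halved contribute at most a variable $\mathcal U_i$ that does not depend on $\vartheta$, with $\E\,\mathcal U_i\le O(N/Z^3)+Z^{O(1)}\Omega$.

\paragraph{Integration over the scales.}
Since $\Sigma_t\preceq e^\Lambda I$, we have $\Phi_i(e^{-Z})-\Phi_i(0)\le n'e^{\Lambda-Z}\le1$. Integrate \eqref{e:der} against $d\vartheta/\vartheta$ over $[e^{-Z},\theta]$, and average over $i$. The right side of \eqref{e:half} telescopes, and $\Phi_J(\theta)\le\Phi_i(\theta)$. Therefore
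\[
\Phi_J(\theta)-\Phi_J(0)\le1+\theta n'+Z\Big(\frac{2n'}J+\frac1J\sum_{i=1}^J\mathcal U_i\Big).
\]
Taking expectations and using \eqref{e:par} proves the lemma. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{a:main}
Consider first the split data, and let $\Sigma^*\succeq\Sigma^c$ be the covariance of $d$. The expected logarithmic loss of the genie is
\[
\tfrac12\big(n'+n'\log2\pi+\log\det\Sigma^*\big).
\]
We have $\int e^{-H}\le\sqrt{2\pi}+2e^{-Z^2/2}$. With sums taken over the sample rows of stage $J$, the loss of CEF is therefore at most
\[
\sum_rH(e_r)-\sum_r\log(Q_{rr}U_{rt})+\tfrac12n'\log2\pi+1 .
\]

By convexity and $H(x)\le x^2/2$,
\[
\sum_rH(e_r)\le\tfrac12\sum_r(Qc)_r^2+\sum_r\clip_Z(e_r)\,(Qo-\hat o')_r .
\]
Apply \eqref{e:reg} to $2\omega/\sqrt\theta$ and use \eqref{e:l1}. This bounds the last sum by a variable of expectation $\lesssim\Omega$. Next, $Q^*RQ^{*\T}\preceq I$ gives $\E\sum_r(Q^*c')_r^2\le n'$. Lemmas~\ref{l:safe} and \ref{l:cov} give
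\[
\E\|Qc-Q^*c'\|^2\lesssim N\rho^{-1/2}+KP^4 .
\]
By Cauchy--Schwarz, $\E\sum_rH(e_r)\le n'/2+Z^{O(1)}\Omega$.

Among the first $r$ rows of $U$, only the sample row $r$ of time $t$ has a nonzero entry in column $t$. Taking the $(t,t)$ entry of \eqref{e:ident} thus gives
\[
-\sum_r\log(Q^*_{rr}U_{rt})=\tfrac12\Phi_J(\theta).
\]
By Lemma~\ref{l:cov} and Cauchy--Schwarz, replacing $Q^*$ with $Q$ costs $\lesssim\Omega$ in expectation. Lemma~\ref{l:prog} and $\Phi_J(0)\le\log\det\Sigma^*$ now bound the regret on the split data by
\[
C'N/Z^2+Z^{C'}\big(N\rho^{-1/4}+KP^5\big),
\]
with an integer $C'$ independent of $b$. Choose $b\ge4C'+8$, and recall that padding increased $N$ by less than $P$. For a suitable $C$, this is at most the right side of \eqref{e:main}.

We now return to the original samples. Condition on everything that precedes the copies of $d_t$. The true conditional law of $d_t$ is $P_t^*$, because all auxiliary randomness is independent of the data. Compare the true and the simulated joint laws of these copies and of the random draws made while they are processed. By the chain rule, their divergence is the expected sum of the one-step divergences. Since $d_t$ is a function of its copies, data processing gives \eqref{e:main}.

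The filter performs polynomially many operations on matrices of polynomial size, which gives the running time.

For \eqref{e:curve}, let $\hat F_t$ be the continuous distribution function of $\hat P_t$. Given the past, $\hat F_t(\hat d_t)$ has the ${\rm Beta}(n+1,n+1)$ law, with mean $1/2$ and variance $1/(8n+12)$. The standard normal distribution function at $x$ differs from $1/2$ by at least $\min\{1,|x|\}/3$. Pinsker's inequality then gives
\[
\min\Big\{1,\frac{(\hat d_t-m_t^*)^2}{\nu_t^*}\Big\}\le18\big(\hat F_t(\hat d_t)-\tfrac12\big)^2+9\KL(P_t^*\|\hat P_t).
\]
Take expectations and sum over $t$. \qed

\subsection{Proof of Theorem \ref{t:id}}\label{a:id}
Here $X$ is the original $n\times L$ matrix. We first bound its maximal minors from below.

Fix columns $j_1<\dots<j_n$. Let $D_m$ be the minor on rows $1,\dots,n+1-m$ and columns $j_m,\dots,j_n$, with $D_{n+1}=1$. The lower left entry $x$ of this submatrix is a later input sample than all its other entries. Hence
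\[
D_m=\pm xD_{m+1}+D',
\]
where $D_{m+1}$ and $D'$ depend only on earlier samples. A variable $x$ with density at most $L^{c_1}$ satisfies $\sup_y\E|x-y|^{-1/2}\le3L^{c_1/2}$. By induction, $\E|D_1|^{-1/2}\le(3L^{c_1/2})^n$.

Apply Markov's inequality and a union bound over at most $L^n$ sets of columns. With probability tending to one,
\begin{equation}\label{e:det}
|\det X_{\mathcal J}|\ge L^{-(c_1+6)n}\ \text{ whenever }|\mathcal J|=n,\qquad\|X\|_\F^2\le L^{c_1+3}.
\end{equation}

Rescale the outputs so that active taps have variance $\gamma_0=L^{a}$, where the constant $a$ is chosen below. Add unit Gaussian noise and run CEF with $Z=\lceil\log^2L\rceil$. Under \eqref{e:det}, Assumption 3 holds for large $L$. Let $\mathcal J$ consist of the $n$ original taps with the largest final envelopes in stage $J$. Solve $X_{\mathcal J}\hat s_{\mathcal J}=d$ with the original noiseless outputs, and set the other taps to zero. By \eqref{e:det}, this recovers $s$ whenever $\mathcal J$ contains the support.

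The following three statements hold with probability tending to one.
\begin{itemize}
\item Every active tap has final envelope at least $L^{a-C_2}$, with $C_2$ absolute. This follows from Lemmas~\ref{l:safe} and \ref{l:border}, Markov's inequality and a union bound.
\item $n-k\ge\eps_0\bar SL/2$, by Property~\ref{p:mg}.
\item $\Phi_J(\theta)-\Phi_J(0)\le L\log L$. This variable is nonnegative, and its mean is $O(L)$ by Lemma~\ref{l:prog} and Property~\ref{p:mg}.
\end{itemize}

Suppose that an active tap lies outside $\mathcal J$. Then all final envelopes in $\mathcal J$ are at least $L^{a-C_2}$. Let $\Gamma$ be the final envelope matrix. Envelopes are nonincreasing and splitting preserves $X^\T X$, so \eqref{e:det} gives
\[
\Phi_J(\theta)\ge\log\det(I+\theta X\Gamma X^\T)\ge n(a-C_3)\log L .
\]
On the other hand,
\[
\Phi_J(0)\le k\log(1+\gamma_0\|X\|_\F^2)\le k(a+C_3)\log L .
\]
Here $C_3$ depends only on $c_1$. Together these inequalities imply $a\eps_0\bar S/2\le2C_3+1$, which is false for a large enough constant $a$. So $\mathcal J$ contains the support.

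For the converse, Property~\ref{p:mg} gives $k>n$ with probability tending to one. Given the support, $X$ and $d$, the vector $s$ is then a nondegenerate Gaussian on an affine space of positive dimension. No estimate equals it with positive probability. \qed

\end{document}
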